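# The Price of a Budget: Tight Bounds for Admissible and Admissible Winning Strategies in Quantitative Reachability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Muvvala, Ho and Lahijanian synthesize admissible and admissible winning strategies in reachability games with positive costs by imposing a budget $B$ and treating every costlier play as a failure. We determine how far the dependence on $B$ can be reduced under this convention. A nondeterministic tree automaton for either set of strategies needs $\Theta(B^2)$ states in the worst case. Whether either set contains a strategy that avoids given moves can be decided in time $B\cdot\mathrm{poly}(n)$, where $n$ is the length of the input in binary. Unconditionally, no deterministic multitape Turing machine decides this in time $B^{1-\varepsilon}\mathrm{poly}(n)$. We also show that worst-case cooperative optimal strategies need not exist, contrary to a published claim, and that deciding their existence obeys the same tight bounds. So does the existence of admissible winning strategies once a single system move may cost zero. All these questions are EXPTIME-complete, and EXPSPACE-complete when asked for every budget. With zero-cost moves and two rechargeable batteries, the existence of an admissible winning strategy is undecidable.

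## 1 Introduction

Reactive synthesis models a controller and its surroundings as a game between a System (Sys) and an Environment (Env). When Sys cannot guarantee its task, it can still play an *admissible* strategy, one that no other strategy dominates [Berwanger, 2007; Faella, 2009]. Muvvala, Ho and Lahijanian [2025], henceforth MHL, develop this idea for reaching a goal at least cost. They observe that admissible strategies can be too optimistic, and they introduce *admissible winning* strategies, which also reach the goal whenever this can be guaranteed. To compute all strategies of either kind, they unroll the game up to a budget $B$ and give payoff $\infty$ to plays that exceed it. They state a pseudo-polynomial running time, although the unrolled tree can have $2^{\Omega(B)}$ nodes. We ask what dependence on $B$ is necessary.

Consider a robot that can finish its task safely at cost 2, or gamble at cost 1 on help from a human, failing for good if none comes. With two or more units of budget left, the safe move is admissible. With none left, everything fails, so the safe move is again admissible. With exactly one unit left, admissibility forces the gamble. More budget never hurts a play, yet admissibility can test the remaining budget for *equality*. This test drives our time lower bounds.

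We make four contributions, all for payoffs truncated at the budget.

1. The sets of admissible and of admissible winning strategies are accepted by nondeterministic tree automata with $O(B^2)$ states. Games with 14 states can require $\Omega(B^2)$ (Theorem 1).
2. Deciding whether either set has a member that avoids given moves takes time linear in $B$, up to a polynomial in the input length. On deterministic multitape Turing machines the exponent 1 is optimal, with no complexity assumption (Theorems 2 and 3).
3. The same bounds hold for the existence of worst-case cooperative optimal strategies, which MHL's Theorem 2 asserts always exist. They also hold for the existence of admissible winning strategies if one Sys move is free. With free moves and two rechargeable batteries, the latter question is undecidable (Theorem 5).
4. Without batteries, deciding whether the answer is positive for every budget is EXPSPACE-complete for each question. The first negative budget can be doubly exponential (Theorem 4).

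The lower bounds concern describing the sets, choosing from them, and deciding existence. They do not say that finding one admissible winning strategy is hard when costs are positive.

**Related Work.** Berwanger [2007] describes admissible strategies in qualitative games by tree automata. Brenguier et al. [2016] give the characterization of quantitative admissibility that we use. They also remark that general quantitative games may lack worst-case cooperative optimal strategies. Our gadgets with free moves adapt their waiting example, called the *Help-me?* game by Basset et al. [2018]. Muvvala and Lahijanian [2024] study safe admissible strategies without a budget and give a polynomial-time procedure. We know of no earlier lower bounds for the budgeted questions considered here.

Exact tests on a decreasing counter are the source of hardness in countdown games. These are EXPTIME-complete [Jurdziński et al., 2008]. When the initial counter is quantified, they are EXPSPACE-complete and can have doubly exponential periods [Jančar et al., 2023]. Theorem 4 follows that pattern. Haase and Kiefer [2015] reduce countdown games to budget problems in Markov decision processes.

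The construction of Jančar et al. uses a counter of order time × space, which is too large for a tight exponent. We use delay lines of geometrically growing lengths instead. That idea is not ours: Li and Wang [2025], building on Hühne [1993], simulate Turing machines with such queues. Our recursion follows Hennie and Stearns [1966] and Pippenger and Fischer [1979]. We prove the variant we need in full.

## 2 Problem Formulation

### 2.1 Games and Budgets

**Definition 1 (Game).** A game $\mathcal G$ is a finite directed graph with states $V=V_s\uplus V_e$, an initial state, and a set of goal states, at which play stops. Edges, called *moves*, alternate between Sys states $V_s$ and Env states $V_e$. Every non-goal state has a move. Each move $e$ has a cost $C(e)\in\mathbb N$, which is 0 for Env moves. A Sys move of cost 0 is *free*. The game is *positive* if it has no free moves.

Positive games are the model of MHL. A Sys strategy $\sigma$ chooses a move at each history ending in a non-goal Sys state, and Env strategies are defined likewise.

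**Definition 2 (Budgeted Game).** For an integer $B\ge1$, the payoff of a play in $\mathcal G_B$ is its total cost if it reaches a goal at cost at most $B$, and $\infty$ otherwise. Sys minimizes the payoff.

This is the payoff of the arena on which MHL's algorithms operate.

The *configuration* of a history $h$ is $x=(v,r)$, where $v$ is its last state and $r\in\mathbb Z$ is the remaining budget. We measure values from $h$ onward, subtracting the cost already paid. This does not affect comparisons at $h$. Let $\mathrm{cVal}(h,\sigma)$ and $\mathrm{aVal}(h,\sigma)$ be the least and greatest payoffs of plays that follow $\sigma$ from $h$. The cooperative, adversarial and adversarial-cooperative values depend only on $x$:

$$
c(x)=\min_\sigma \mathrm{cVal}(h,\sigma),\qquad a(x)=\min_\sigma \mathrm{aVal}(h,\sigma),
$$
$$
ac(x)=\min\{\mathrm{cVal}(h,\sigma):\mathrm{aVal}(h,\sigma)=a(x)\}.
$$

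A configuration is *winning* if $a(x)<\infty$, *losing* if $c(x)=\infty$, and *pending* otherwise. If $a(x)=\infty$, then $ac(x)=c(x)$.

We specify games by rules $v\xrightarrow{d}S$. Such a rule is a Sys move of cost $d$ from $v$ to a fresh Env state with successor set $S$. Throughout, $f$ is a goal and $z$ is a sink with the single rule $z\xrightarrow{1}\{z\}$.

### 2.2 Admissibility

**Definition 3 (Admissible Strategy).** A strategy $\sigma'$ *dominates* $\sigma$ if its payoff is at most that of $\sigma$ against every Env strategy, and smaller against some. A strategy is *admissible* if none dominates it.

**Fact 1** ([Brenguier et al., 2016, Theorem 11]; see also MHL, Theorem 3). *In a game on a finite graph with finitely many possible payoffs, $\sigma$ is admissible if and only if the following holds at every compatible history $h$ where Sys moves, with $x$ the configuration of $h$:*

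$$
\mathrm{cVal}(h,\sigma)<a(x)\quad\text{or}\quad \mathrm{aVal}(h,\sigma)=a(x)=ac(x). \tag{1}
$$

The cited theorem allows any payoff function for which adversarial values are attained. The second alternative in (1) implies $\mathrm{cVal}(h,\sigma)=a(x)$.

**Definition 4 (MHL).** A strategy $\sigma$ is *admissible winning* if it is admissible and, at every compatible history,

$$
a(x)<\infty\ \Longrightarrow\ \mathrm{aVal}(h,\sigma)<\infty. \tag{2}
$$

It is *worst-case cooperative optimal* (WCo-Op) if, at every compatible history,

$$
\mathrm{aVal}(h,\sigma)=a(x)\quad\text{and}\quad\mathrm{cVal}(h,\sigma)=ac(x). \tag{3}
$$

MHL derive the existence of admissible winning strategies from that of WCo-Op strategies. Example 1 below refutes the premise. The conclusion still holds in $\mathcal G_B$, and we give it a direct proof.

**Lemma 1.** *In a positive budgeted game, an admissible winning strategy exists from every configuration.*

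The *tree* of a strategy consists of its compatible histories, each labelled by its last state. It does not record costs and is not cut at the budget. A *tree automaton* is nondeterministic and top-down. It accepts a tree if it can assign its states to the nodes, starting from an initial state and obeying its transitions. We allow a parity condition on infinite branches.

**Problem 1 (Representation).** For a positive game, how many states does a tree automaton need to accept exactly the trees of the admissible, or of the admissible winning, strategies of $\mathcal G_B$?

One reason to compute all admissible strategies is to choose one that meets a further requirement. The simplest requirement is to avoid a set $U$ of Sys moves. We assume that every non-goal state has a move outside $U$.

**Problem 2 (Selection and Existence).** Given $\mathcal G$ and $B$, decide whether $\mathcal G_B$ has a strategy that is

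- **(Q1)** admissible and avoids a given set $U$;
- **(Q2)** admissible winning and avoids a given set $U$;
- **(Q3)** WCo-Op;
- **(Q4)** admissible winning.

In Q1–Q3 the game is positive, while in Q4 it may have free moves. Numbers are written in binary, and $n$ is the input length.

Section 3 solves Problem 1 and Section 4 solves Problem 2. All proofs are in the Appendix.

## 3 The Set of All Admissible Strategies

When Sys relies on the first alternative in (1), it promises that some later play will cost less than $a(x)$. An automaton can check this by storing the promise together with the remaining budget. These two numbers vary independently, and both must be stored.

**Theorem 1.** *For every positive game and budget $B$, the admissible strategies and the admissible winning strategies of $\mathcal G_B$ are each accepted by a tree automaton with $O(B^2)$ states. For every $B\ge7$ there is a positive game with 14 states and costs at most $B$ for which each set requires at least $\lfloor B/7\rfloor^2$ automaton states.*

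Theorem 1 counts explicit automaton states and does not rule out symbolic descriptions. A table of allowed moves for each history cannot replace the automaton (Example 2).

## 4 Selection and Existence

Fix one of Q1–Q4. A strategy from a configuration $x$ is *valid* if it meets the requirements of that question. Let $\beta(x)$ be the least cooperative value of a valid strategy from $x$. If there is none, put $\beta(x)=\bot$, ordered above $\infty$, and call $x$ *bad*.

Conditions (1)–(3) at a history depend only on its configuration and on the continuation of the strategy. Hence continuations of valid strategies are valid.

### 4.1 Synthesis by Backward Induction

Selection does not need the automaton of Theorem 1, because it suffices to know the best promise that can be kept. Let $W\ge1$ bound the costs, and let $c(v),a(v),ac(v)$ be the values without a budget.

**Lemma 2.** *Even with free moves, $c(v),a(v),ac(v)$ are computable in polynomial time and are at most $|V|W$ when finite. Moreover:*

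- *$c(v,r)=c(v)$ if $c(v)\le r$, and $c(v,r)=\infty$ otherwise;*
- *$a(v,r)=a(v)$ and $ac(v,r)=ac(v)$ if $a(v)\le r$, and $a(v,r)=\infty$ otherwise.*

Let $a_U$ be the adversarial value after the moves in $U$ are deleted. For Q1 and Q2, the following rules compute $\beta$.

**Algorithm 1.** Process the configurations $x=(v,r)$ by increasing $r$, with Sys states before Env states.

1. If $x$ is losing, set $\beta(x)=\infty$. Otherwise, if $v$ is a goal, set $\beta(x)=0$.
2. At any other Env configuration, set $\beta(x)=\bot$ if some successor is bad. Otherwise take the minimum of $\beta$ over the successors.
3. At any other Sys configuration, take the least of the following candidates, or $\bot$ if there is none:
   - (a) $a(x)$, provided that $a_U(x)=a(x)=ac(x)<\infty$;
   - (b) $C(e)+\beta(y)$ for each move $e\notin U$ to a configuration $y$ that is not bad, provided that this sum is less than $a(x)$. For Q2, also require that $y$ is winning if $x$ is.

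Variants of these rules handle Q3 and Q4.

**Theorem 2.** *Each of Q1–Q4 is decidable in time $B\cdot\mathrm{poly}(n)$ on a deterministic multitape Turing machine.*

### 4.2 Admissibility Is Not Monotone in the Budget

Table 1 defines three small games, which we call *traps*. The first is the robot from the Introduction.

| Question | Rules | Entry | $\kappa$ |
|---|---|---|---|
| Q1, Q2 | $q\xrightarrow{2}\{f\}$, $\ q\xrightarrow{1}\{f,z\}$; the set $U$ contains only the second move | $q$ | 1 |
| Q3 | $p\xrightarrow{1}\{q,y\}$, $\ y\xrightarrow{3}\{f\}$, $\ q\xrightarrow{2}\{f\}$, $\ q\xrightarrow{1}\{f,z\}$ | $p$ | 3 |
| Q4 | $q\xrightarrow{2}\{f\}$, $\ q\xrightarrow{1}\{f,y\}$, $\ q\xrightarrow{0}\{f,q\}$, $\ y\xrightarrow{2}\{f\}$ | $q$ | 2 |

*Table 1: The traps. At $q$, the moves of cost 2, 1 and 0 are called safe, gamble and wait.*

**Lemma 3.** *The entry of each trap, with remaining budget $r$, is bad if and only if $r=\kappa$.*

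### 4.3 From Traps to Computations

A choice by Sys is bad if all its options are bad, and a choice by Env is bad if some option is. Costs shift the budget. A trap can therefore drive a circuit in which the budget plays the role of time.

**Definition 5 (Delay Circuit).** A *delay circuit* has gates $g_0,\dots,g_{m-1}:\mathbb Z\to\{0,1\}$, all zero at negative times. The gate $g_0$ is 1 exactly at time 0. Every other gate is given by an equation

$$
g_j(t)=g_i(t-d)\circ g_{i'}(t-d'),\qquad \circ\in\{\wedge,\vee\}.
$$

Its two input *wires* have delays $d,d'\in\mathbb N$, written in binary. A wire of delay 0 must come from a gate of smaller index.

**Lemma 4.** *For each of Q1–Q4, given a delay circuit with $m$ gates and an index $j$, one can construct in polynomial time a game for which the answer at budget $B$ is negative if and only if*

$$
B=\kappa+2(mt+j)\quad\text{for some }t\text{ with }g_j(t)=1.
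$$

*For Q1 and Q2, $U$ consists of one move, the only Sys move that leaves the winning region of the unbudgeted game. For Q4, exactly one move is free.*

For a tight exponent, delay circuits must simulate machines with almost no slowdown.

**Lemma 5.** *Fix a deterministic multitape Turing machine $M$ with a read-only input tape. Given $w$ and $k$, one can construct in time $\mathrm{poly}(|w|+k)$ a delay circuit with a gate $\mathrm{out}$ that has the following property. Suppose that $M$ halts on $w$ after $T$ steps and its work heads stay in cells $0,\dots,2^k-1$.*

- *If $M$ rejects, then $\mathrm{out}$ is always 0.*
- *If $M$ accepts, then $\mathrm{out}(t)=0$ for $t<T-1$, and $\mathrm{out}(t)=1$ for $t\ge(4k+1)(T+2^k)$.*

**Theorem 3.** *Each of Q1–Q4 is EXPTIME-complete. For every $\varepsilon\in(0,1)$, none of them is decidable in time $B^{1-\varepsilon}\mathrm{poly}(n)$ by a deterministic multitape Turing machine. Both statements hold with a single forbidden move in Q1 and Q2, and with a single free move in Q4.*

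By Lemma 4, the hard instances of Q1 ask whether some admissible strategy of $\mathcal G_B$ never leaves the winning region of $\mathcal G$. Leaving that region is the optimistic behavior that MHL seek to exclude. However the set of admissible strategies is represented, building the representation and answering this query cannot both beat the bound.

### 4.4 Raising the Budget

One might expect the answers to stabilize once the budget is large. They need not.

**Theorem 4.** *For each of Q1–Q4, deciding whether the answer is positive for every $B\ge1$ is EXPSPACE-complete. For all sufficiently large $k$, there is an instance of size $\mathrm{poly}(k)$ whose answer is positive for all $B<2^{2^{k-1}}$ and changes infinitely often as $B$ grows.*

## 5 Rechargeable Resources

MHL motivate budgets by energy games, in which resources can also be replenished. Accordingly, let every Sys move add a vector in $\{-1,0,1\}^2$ to two *battery levels*, both initially 0. A play on which a level becomes negative has payoff $\infty$. All other payoffs are unchanged.

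With positive costs, the proof of Lemma 1 still applies, so admissible winning strategies exist. With free moves, condition (1) together with (2) can test a battery for zero.

**Theorem 5.** *With free moves and two batteries, the existence of an admissible winning strategy is $\Sigma^1_1$-hard, and hence undecidable, even for $B=1$.*

## 6 Illustrative Examples

**Example 1 (No WCo-Op strategy).** Start at $p$ in the positive game

$$
p\xrightarrow{1}\{q,y\},\quad y\xrightarrow{3}\{f\},\quad q\xrightarrow{2}\{f\},\quad q\xrightarrow{1}\{f,y'\},\quad y'\xrightarrow{2}\{f\}.
$$

Take any $B\ge4$, or no budget at all. Both choices at $q$ guarantee total cost 4, so $a(p)=4$ and $ac(p)=2$. Condition (3) at $p$ therefore requires the move of cost 1 at $q$. But $a(q)=2$, so condition (3) at $q$ requires the move of cost 2. This contradicts MHL's Theorem 2, in a game where every state is winning.

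**Example 2 (No table of moves).** Start at $u$, with $B=3$ and, for $i=1,2$,

$$
u\xrightarrow{3}\{f\},\quad u\xrightarrow{1}\{z,q_1,q_2\},\quad q_i\xrightarrow{1}\{f,z\},\quad q_i\xrightarrow{2}\{f,z\}.
$$

By (1), a strategy that takes the second move at $u$ is admissible exactly when it takes the cheaper move at one or both of $q_1,q_2$. A table that allows all admissible strategies must allow the costlier move at each $q_i$. It then also allows the dominated strategy that takes the costlier move at both.

**Example 3 (Parity of the budget).** Add an initial state $s$ with $s\xrightarrow{2}\{f,z,s,q\}$ to the first trap. Env can delay the robot by any positive even amount before sending it to $q$. For every odd $B\ge3$, every admissible strategy gambles on some play. For every even $B$, some admissible winning strategy never gambles.

## 7 Conclusion

Under a budget, a tree automaton for all admissible or all admissible winning strategies needs $\Theta(B^2)$ states in the worst case. Selecting among them takes time with optimal exponent 1 in $B$ on multitape Turing machines. The existence guarantee for admissible winning strategies depends on every Sys move having positive cost, and the guarantee for WCo-Op strategies fails even then.

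For logarithmic-cost random-access machines, the quadratic simulation of Cook and Reckhow [1973] lets Theorem 3 exclude only exponents below $1/2$. The exact exponent in that model remains open.

## References

- R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
- N. Basset, I. Jecker, A. Pauly, J.-F. Raskin and M. Van den Bogaard. Beyond admissibility: Dominance between chains of strategies. *CSL*, 2018.
- D. Berwanger. Admissibility in infinite games. *STACS*, 2007.
- R. Brenguier, G. A. Pérez, J.-F. Raskin and O. Sankur. Admissibility in quantitative graph games. *FSTTCS*, 2016. Numbering follows arXiv:1611.08677.
- S. A. Cook and R. A. Reckhow. Time bounded random access machines. *J. Comput. Syst. Sci.* 7(4), 1973.
- M. Faella. Admissible strategies in infinite games over graphs. *MFCS*, 2009.
- C. Haase and S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
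- F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *J. ACM* 13(4), 1966.
- M. Hühne. On the power of several queues. *Theor. Comput. Sci.* 113(1), 1993.
- P. Jančar, P. Osička and Z. Sawa. Countdown games, and simulation on (succinct) one-counter nets. *LMCS* 19(1), 2023.
- M. Jurdziński, F. Laroussinie and J. Sproston. Model checking probabilistic timed automata with one or two clocks. *LMCS* 4(3), 2008.
- L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf and J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory Comput. Syst.* 43(2), 2008.
- Q. Li and Y. Wang. Efficient Turing machine simulation with Transformers. arXiv:2512.00003, 2025.
- K. Muvvala, Q. H. Ho and M. Lahijanian. Beyond winning strategies: Admissible and admissible winning strategies for quantitative reachability games. *IJCAI*, 2025. arXiv:2408.13369.
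- K. Muvvala and M. Lahijanian. Admissibility over winning: A new approach to reactive synthesis in robotics. arXiv:2410.04573, 2024.
- N. Pippenger and M. J. Fischer. Relations among complexity measures. *J. ACM* 26(2), 1979.

## A Appendix: Proofs

We write $\mathrm{cVal}(x,\sigma)$ and $\mathrm{aVal}(x,\sigma)$ for a strategy started at $x$, and call it *worst-case optimal* if $\mathrm{aVal}(x,\sigma)=a(x)$. The following observation is used several times.

**Observation.** *If $a(x)=ac(x)<\infty$, then every worst-case optimal strategy from $x$ is admissible winning from $x$, and all its plays cost exactly $a(x)$.*

Indeed, its plays cost between $ac(x)$ and $a(x)$, which also gives (2). A dominating strategy would be worst-case optimal and have a play cheaper than $ac(x)$, which is impossible.

### A.1 Proof of Lemma 1

Play arbitrarily once the budget is exceeded. The configurations with $r\ge0$ form an acyclic graph. Define $\sigma$ by backward induction, choosing at each Sys configuration a move that lexicographically minimizes the resulting pair $(\mathrm{aVal},\mathrm{cVal})$. Then $\sigma$ is worst-case optimal everywhere, so (2) holds.

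For (1), we show by induction that $\mathrm{cVal}(x,\sigma)=a(x)$ implies $ac(x)=a(x)$. This is clear at goals and when $r<0$.

At an Env configuration, each successor $y$ satisfies

$$a(x)\le\mathrm{cVal}(y,\sigma)\le a(y)\le a(x).$$

Hence $ac(y)=a(y)=a(x)$ by induction. Every worst-case optimal strategy from $x$ is worst-case optimal from each $y$, so $ac(x)=a(x)$.

At a Sys configuration, any worst-case optimal strategy takes a move $e$ to some $y$ with $C(e)+a(y)=a(x)$, and is worst-case optimal from $y$. The lexicographic choice gives $C(e)+\mathrm{cVal}(y,\sigma)\ge a(x)$, so $\mathrm{cVal}(y,\sigma)=a(y)$. By induction $ac(y)=a(y)$, and hence $ac(x)=a(x)$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** The main states are pairs $(r,s)$ with $0\le r\le B$ and $s\in\{0,\dots,r\}\cup\{\infty\}$. The component $s$ promises that $\mathrm{cVal}(h,\sigma)\le s$. The initial state is $(B,\infty)$. At a node labelled $v$, let $x=(v,r)$. The automaton checks that the children have the shape of a strategy tree and proceeds as follows.

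- If $x$ is losing, it requires $s=\infty$ and checks only the shape below. At a goal it accepts.
- At an Env node, it passes $s$ to one child and $\infty$ to the others.
- At a Sys node with move $e$ to $y$, it has two options.
  - (i) It passes budget $r-C(e)$ and promise $\min\{s,r,a(x)-1\}-C(e)$, which must be nonnegative. For admissible winning strategies, it also requires that $y$ is winning if $x$ is.
  - (ii) If $a(x)=ac(x)<\infty$ and $a(x)\le s$, it checks only that every play below reaches a goal at cost at most $a(x)$. This uses $O(B)$ further states.

Consider a run. A finite promise follows one branch and decreases at each Sys move. It therefore ends at a goal or at option (ii), and is kept. Together with the Observation, this gives (1) everywhere. Under the extra requirement in (i), plays from a winning configuration remain in winning configurations. They reach a goal because the remaining budget keeps decreasing and stays nonnegative. This gives (2).

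Conversely, a strategy in the set has a run that maintains $\mathrm{cVal}(h,\sigma)\le s$. At Env nodes, pass the promise to a child of least cooperative value. At Sys nodes that are not losing, use (i) if the first alternative of (1) holds, and (ii) otherwise.

**Lower bound.** Let $N=\lfloor B/7\rfloor$. The game starts at $p$ and has the rules

$$
p\xrightarrow{1}\{f,p,u\},\qquad u\xrightarrow{N+2}\{f\},\qquad u\xrightarrow{1}\{y,w_1\},\qquad y\xrightarrow{3N}\{f\},
$$
$$
w_1\xrightarrow{1}\{y,w_1\},\quad w_1\xrightarrow{1}\{y,f,w_2\},\quad w_2\xrightarrow{1}\{y,w_2\},\quad w_2\xrightarrow{1}\{y,f\}.
$$

It has six named states and eight Env states. Call the moves of $w_1$ and $w_2$ whose successor sets contain $f$ the first and second *offer*. Put $\Delta=B$ for admissible strategies, and $\Delta=B-3N$ for admissible winning strategies.

For $1\le s\le N<t\le2N$, let $m=N+1-s$ and $i=\Delta-t-m\ge1$. Define $\sigma_{s,t}$ as follows. At the unique history $h$ that reaches $u$ at total cost $i$, take the unit move. Time the offers so that they bring the total cost to $i+m+s$ and to $i+m+t=\Delta$. At all other histories ending in $u$, use Lemma 1. *Mark* the node below $h$ that has label $w_1$ and total cost $i+m$.

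We check that $\sigma_{s,t}$ belongs to the relevant set.

- At $p$ and its Env successor, $a(x)=\infty$ and every strategy attains $c(x)$. So (1) and (2) hold.
- At $h$, the remaining budget is at least $t+m\ge N+2$, and the unit move has worst case at least $3N+1>N+2$. So $a(x)=N+2$, whereas $\mathrm{cVal}(h,\sigma_{s,t})=m+s=N+1$.
- At the nodes labelled $w_1$ or $w_2$ below $h$, the next offer is within budget and is completed at further cost less than $3N$. There $a(x)>3N$.
- From $y$ there is only one play, so (1) holds.
- If $\Delta=B-3N$, every play through $h$ reaches $f$ within budget, so (2) holds.

Fix an accepting run on each of these $N^2$ trees. Suppose that the runs for distinct pairs $(s,t)$ and $(s',t')$ have the same state at the marked nodes, with $(s',t')$ lexicographically larger. Replace the marked subtree of $\sigma_{s,t}$ by that of $\sigma_{s',t'}$. The result is an accepted strategy tree whose offers bring the total cost to $i+m+s'$ and $i+m+t'$.

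If $s'>s$, every play from $h$ costs at least $N+2$ and some play costs more. This violates (1).

Otherwise $s'=s$ and $t'>t$, so the second offer brings the total above $\Delta$. For $\Delta=B-3N$, Env then moves to $y$ and the budget is exceeded, which violates (2) at $h$. For $\Delta=B$, the first offer brings the total to $B-t+s\le B-1$. The strategy therefore visits $w_2$ with remaining budget 1 and makes no offer there. Its cooperative value at that node is $\infty$, although $c(x)=1$. This violates (1).

The $N^2$ marked nodes thus receive distinct automaton states. ∎

### A.3 Proof of Lemma 2

The value $c(v)$ is a shortest-path distance. For nonnegative costs, the values $a(v)$ are computable in polynomial time by an extension of Dijkstra's algorithm [Khachiyan et al., 2008]. If Sys can force a goal, it can do so within $|V|$ moves. This gives the bound $|V|W$.

If $a(v)=\infty$, then $ac(v)=c(v)$. Otherwise, we claim that $ac(v)$ is the least cost of a path $v=u_0,\dots,u_\ell$ to a goal whose prefix costs $p_i$ satisfy $p_i+a(u_i)\le a(v)$ for all $i$. Every play of a worst-case optimal strategy is such a path. Conversely, Sys can follow such a path and switch to a worst-case optimal strategy when Env leaves it. This guarantees $a(v)$, because Env moves cost nothing and do not increase $a$. A cheaper arrival at a state preserves all later constraints, so Dijkstra's algorithm finds the best path by discarding labels that violate them.

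Finally, truncation preserves every payoff at most $r$ and sends the others to $\infty$. If $a(v)\le r$, it changes neither the worst-case optimal strategies from $v$ nor their payoffs. The stated formulas follow. ∎

### A.4 Proof of Theorem 2

Let *row $r$* be the table of values $\beta(v,r)$. All configurations with $r<0$ are losing. We first show that row $r$ is computable in time $\mathrm{poly}(n)$ from $r$ and the rows $r-d$, where $d$ ranges over the positive costs.

**Q1 and Q2.** We verify Algorithm 1 by induction. From a losing configuration, every strategy satisfies (1)–(3), and one of them avoids $U$. From an Env configuration, a strategy is valid exactly when its continuations are. For (2), this uses that all successors of a winning Env configuration are winning.

At a Sys configuration, candidate (a) is attained by a valid strategy, by the Observation. Candidate (b) is attained by taking $e$ and continuing with a best valid strategy. For Q2 that continuation wins if $y$ is winning, which gives (2) at $x$.

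Conversely, a valid strategy satisfies one alternative of (1) at $x$. The first yields a candidate (b) no larger than its cooperative value. The second yields candidate (a), since $a(x)=ac(x)=\infty$ holds only at losing configurations.

**Q3.** A valid strategy from $y$ has adversarial value $a(y)$ and cooperative value $ac(y)$. So $\beta(x)$ is $ac(x)$ or $\bot$. Goals and losing configurations are not bad. Any other Sys configuration is not bad exactly when some move $e$ leads to a $y$ that is not bad and satisfies $C(e)+a(y)=a(x)$ and $C(e)+ac(y)=ac(x)$. Any other Env configuration is not bad exactly when no successor is bad and $\min_y ac(y)=ac(x)$.

**Q4.** A row may now contain cycles. We treat its winning configurations first. A valid strategy from one of them visits only winning configurations, and its tree is finite by König's lemma.

Initialize these entries to $\bot$ and iterate the rules for Q2, with $U=\emptyset$, until nothing changes. Every value produced, other than $\bot$, is attained by a valid strategy, as above. Induction on tree height shows that the final value is at most that of every valid strategy. The rules are monotone, so entries only decrease. Each finite entry is 0, a value $a(x)$, or a sum $C(e)+\beta(y)$ with $y$ in an earlier row. Polynomially many iterations therefore suffice.

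For the set $P$ of pending configurations in the row, we record only which are bad. This is enough because the rules for winning configurations never use pending entries. At a pending Sys history, (1) says that some play succeeds, and (2) is vacuous.

Call a configuration outside $P$ an *exit* if it is not bad. Start with $X=P$, and repeatedly delete

- every Env configuration with a successor that is neither in $X$ nor an exit;
- every configuration with no path through $X$ to an exit that is not losing.

From the final $X$, Sys obtains a valid strategy by moving along such paths with the fewest edges, and switching to a valid strategy at any exit.

Conversely, a valid strategy from a pending configuration has a successful play. For an Env configuration, this follows by passing to a successor that is not losing. The play visits no bad configuration and leaves $P$ at an exit that is not losing. Also, an Env configuration that is not bad has no bad successor. By induction on the deletions, only bad configurations are deleted.

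**Implementation on tapes.** Keep a record of $\mathrm{poly}(n)$ bits for each $r\in[0,B]$, with a slot for each required row $r-d$. Process an interval of records in three steps.

1. Process its left half recursively.
2. For each positive cost $d$, copy the left half's rows to a scratch tape. In one scan, deliver row $r$ to record $r+d$ whenever that record lies in the right half.
3. Process the right half recursively.

When a single record is reached, all the nonnegative rows it needs have arrived, and its row is computed. An interval of length $\ell$ costs $\ell\cdot\mathrm{poly}(n)$ steps apart from the recursive calls, including head movements. The depth is $O(\log(B+1))=O(n)$, so the total is $B\cdot\mathrm{poly}(n)$. ∎

### A.5 Proof of Lemma 3

Losing configurations are not bad. At a history with a single possible continuation, conditions (1)–(3) hold automatically.

**Q1 and Q2.** For $r\le0$, the entry is losing. For $r=1$ it is pending, and the safe move has cooperative value $\infty$. So (1) forces the forbidden gamble. For $r\ge2$, we have $a=ac=2$, and the safe move is valid.

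**Q3.** For $r\le1$, the entry is losing.

For $r=2$, no reachable non-goal configuration is winning. Gambling attains $c(x)$ at every compatible history, so it is valid.

For $r=3$, state $q$ is reached with budget 2, where (3) forces the safe move. State $y$ is reached in a losing configuration. At the entry we thus have $a=\infty$ and $ac=c=2$, while the safe strategy has cooperative value 3. The entry is bad.

For $r\ge4$, the safe strategy is the only one with a finite worst case from $p$, from its successor, and from $q$. It therefore satisfies (3).

**Q4.** For $r<0$, the entry is losing. For $r\in\{0,1\}$, we have $a=\infty$. Waiting forever has cooperative value 0 at every visit to $q$, so it is valid.

For $r=2$, we have $a=2$ and $ac=0$, the latter by waiting once and then playing safe. Condition (2) forbids the gamble, which may cost 3. It also forces the safe move eventually if Env keeps returning to $q$. At that history both values of the strategy equal 2, which violates (1). The entry is bad.

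For $r\ge3$, the gamble has cooperative value $1<2=a$ and adversarial value 3. It is valid. ∎

### A.6 Proof of Lemma 4

Let $s_0$ be the entry of the appropriate trap. Create a Sys state $s_j$ for every gate with $j\ge1$. For each wire $\omega$ from $g_i$ to $g_j$ with delay $d$, put

$$D_\omega=2(md+j-i).$$

Then $D_\omega\ge2$, because $i<j$ if $d=0$, and $i<m$ always. Add a Sys state $p_\omega$ with the rule

$$p_\omega\xrightarrow{D_\omega-1}\{f,z,s_i\}.$$

For a gate $g_j$ with input wires $\omega,\omega'$, add

$$
s_j\xrightarrow{1}\{f,z,p_\omega,p_{\omega'}\}\quad\text{if it is an OR gate},
$$
$$
s_j\xrightarrow{1}\{f,z,p_\omega\}\ \text{ and }\ s_j\xrightarrow{1}\{f,z,p_{\omega'}\}\quad\text{if it is an AND gate}.
$$

The initial state is the one for the designated gate.

Every added Env state has moves to $f$ and $z$, and all moves from any one added Sys state have the same cost. At a history ending in an added state, *every* strategy therefore satisfies

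$$\mathrm{aVal}(h,\sigma)=a(x)=\infty,\qquad \mathrm{cVal}(h,\sigma)=c(x)=ac(x).$$

So (1)–(3) impose nothing there. An added Sys configuration is bad exactly when all its successors are bad, and an added Env configuration exactly when some successor is. Configurations at $f$ and $z$ are never bad.

Consequently, the badness of $(s_j,r)$ is the AND or the OR, according to the gate, of the badness of $(s_i,r-D_\omega)$ over its two wires. We claim that $(s_j,r)$ is bad exactly when $r=\kappa+2(mt+j)$ for some $t$ with $g_j(t)=1$. This is Lemma 3 for $j=0$, and it is trivial for $r<0$. Otherwise it follows by induction on $r$, since

$$
r=\kappa+2(mt+j)\iff r-D_\omega=\kappa+2\bigl(m(t-d)+i\bigr).
$$

All added Sys moves have positive cost, and no added state is winning. The remaining assertions follow from Table 1. ∎

### A.7 Proof of Lemma 5

We describe a controller that acts at ticks $t=0,1,\dots$, and then turn it into a delay circuit. After halting, $M$ is taken to idle.

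**Drums.** For $0\le j\le k$, *drum $j$* is a group of signals whose value written at tick $t$ is read at tick $t+2^j$. By default, the controller rewrites what it reads. The drum is then a circular memory of $2^j$ positions, with position $t\bmod2^j$ accessible at tick $t$. Each drum has three tracks per work tape.

A *$j$-block* is an interval $[b2^j,(b+1)2^j)$ of tape cells, with $b\in\mathbb Z$. For each tape, drum $j$ holds a *window* of three consecutive $j$-blocks, one per track. Cell $y$ is stored at position $y\bmod2^j$.

Suppose that each window of drum $j-1$ lies within the corresponding window of drum $j$. Whenever a common cell is accessible on drum $j$, it is also accessible on drum $j-1$. The common cells can therefore be copied in either direction during any $2^j$ consecutive ticks.

**Simulation.** Procedure $\mathrm{Run}(j)$ assumes that drum $j$ is up to date and that each head lies in the middle block of its window. It simulates $2^j$ steps and leaves drum $j$ up to date. $\mathrm{Run}(0)$ takes one tick. For $j\ge1$, $\mathrm{Run}(j)$ does the following twice.

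1. For each tape, copy the $(j-1)$-block containing the head, and its two neighbors, to drum $j-1$.
2. Call $\mathrm{Run}(j-1)$.
3. Copy these blocks back.

Number the six $(j-1)$-blocks of a window $0,\dots,5$. The head is in block 2 or 3 before the first call, and in one of blocks 1 to 4 before the second. The required neighbors thus lie in the window. During either call, the head stays in the three copied blocks.

The number of ticks satisfies $\tau_0=1$ and $\tau_j=2\tau_{j-1}+4\cdot2^j$. Hence $\tau_j=(4j+1)2^j$.

Drum $k$ holds blocks $-1,0,1$, initially blank, and the controller repeats $\mathrm{Run}(k)$ forever. The hypothesis on the heads supplies the precondition of each call. At most one step is simulated per tick, and all $T$ steps are finished within $(4k+1)(T+2^k)$ ticks. Let $\mathrm{out}(t)$ say that the simulated state after tick $t$ is accepting. It has the stated properties.

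**Circuit.** The controller's register stores $t\bmod2^k$, the state of $M$, the head positions, and, for each level, the window addresses and the progress of the current call. The word $w$ is hard-wired. One tick maps the register and the symbols read to the new register and the symbols written. It is computable in time $\mathrm{poly}(|w|+k)$, so a Boolean circuit $F$ for it can be built in polynomial time.

Encode blanks and the initial register by zeros. The inputs of $F$ are then its own outputs, delayed by amounts $d\in\{1,2,\dots,2^k\}$.

It remains to remove negations. Define

$$I_1=g_0,\qquad I_{2d}(t)=I_d(t)\vee I_d(t-d),$$

so that $I_d(t)=1$ exactly for $0\le t<d$. For each signal $x$, keep a second signal $\bar x$ that equals $\neg x$ at nonnegative times. Inside $F$, use De Morgan's laws. For a delayed input $x(t-d)$, the complementary signal is $\bar x(t-d)\vee I_d(t)$. All gates are now AND or OR gates, and the wires of delay 0 form an acyclic graph. Numbering the gates topologically gives a delay circuit. ∎

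### A.8 Proof of Theorem 3

Suppose that $M$ halts on $w$ in fewer than $2^k$ steps. Apply Lemma 5, let $\mathrm{out}=g_j$, and apply Lemma 4. Set

$$t^*=(4k+1)2^{k+1},\qquad B=\kappa+2(mt^*+j).$$

The resulting instance is negative exactly when $M$ accepts. It is constructed in time $\mathrm{poly}(|w|+k)$, and $B\le2^k\,\mathrm{poly}(|w|+k)$.

Taking $k$ polynomial in $|w|$ gives EXPTIME-hardness, since EXPTIME is closed under complement. Theorem 2 gives membership.

By the deterministic time hierarchy theorem [Hennie and Stearns, 1966], some language is decidable by a multitape Turing machine in time $O(2^\ell)$ on inputs of length $\ell$, but by none in time $O(2^{(1-\varepsilon/2)\ell})$. For this language take $k=\ell+O(1)$. An algorithm running in time $B^{1-\varepsilon}\mathrm{poly}(n)$ would decide it in time $2^{(1-\varepsilon)\ell}\mathrm{poly}(\ell)$, a contradiction. The restrictions on $U$ and on free moves come from Lemma 4. ∎

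### A.9 Proof of Theorem 4

**Membership.** Let $K=|V|W$. By Lemma 2, the values $a,c,ac,a_U$ do not depend on $r$ once $r\ge K$. The procedures of Section A.4 add nonnegative costs, take minima, and compare the results with thresholds in $\{0,\dots,K,\infty\}$. We may therefore replace every finite entry above $K$ by $K+1$ without changing which configurations are bad.

A row then has $\mathrm{poly}(n)$ bits, where $n$ now excludes $B$. For $r\ge K+W$, row $r$ is a fixed function of the preceding $W$ rows. Such a block of rows repeats within $2^{W\mathrm{poly}(n)}$ steps, after which nothing new occurs. Storing $W$ rows and a counter up to this bound takes exponential space.

**Hardness.** Let $M$ be a halting machine that uses exponential space, and choose $k=\mathrm{poly}(|w|)$ so that its work heads stay below cell $2^k$. By Lemmas 4 and 5, the answer is positive for every budget exactly when $M$ rejects $w$. EXPSPACE is closed under complement.

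**Late failure.** Let $M$, on input $1^k$, run a binary counter with $2^{k-1}$ bits until it overflows, and then accept. For large $k$ its work heads stay below cell $2^k$, and it takes $T\ge2^{2^{k-1}}$ steps. By Lemmas 4 and 5, every negative budget is at least $\kappa+2(T-1)\ge T$, and infinitely many budgets are negative. Every budget whose parity differs from that of $\kappa$ is positive. ∎

### A.10 Proof of Theorem 5

A nondeterministic two-counter machine has finitely many locations. Each transition increments a counter, decrements a positive counter, or tests a counter for zero. It is $\Sigma^1_1$-hard to decide whether some run from the initial location $\ell_0$, with both counters zero, visits $\ell_0$ infinitely often [Alur and Henzinger, 1994].

Set $B=1$ and let the batteries represent the counters. Moves leave the batteries unchanged unless stated otherwise. The game starts at $\ell_0$ and has the following Sys states, besides $f$ and $z$.

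- A state $b$ has the rules $b\xrightarrow{1}\{f\}$ and $b\xrightarrow{0}\{f,b\}$.
- For $i=1,2$, a state $t_i$ has the single rule $t_i\xrightarrow{0}\{b\}$, which decrements battery $i$.
- Each location $\ell$ has a *decoy* $\ell\xrightarrow{0}\{z,b\}$.
- For each transition from $\ell$ to $\ell'$, there is a rule $\ell\xrightarrow{0}S$ carrying that transition's update. The set $S$ contains $z$ and $\ell'$. It also contains $f$ if $\ell'=\ell_0$, and $t_i$ if the transition tests counter $i$ for zero.

There are only three payoffs, so Fact 1 applies, with configurations extended by the battery status. Call a history *live* if its cost is 0 and no battery has been negative.

At a live history ending in $b$, we have $a=1$ and $ac=0$. Condition (2) forces Sys to pay eventually, and doing so violates (1). An admissible winning strategy therefore never reaches $b$ by a live history.

At a live history ending in a location, the sink gives $a=\infty$ and the decoy gives $c=0$. There, condition (1) requires exactly that some continuation succeeds.

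Suppose that $\sigma$ is admissible winning. At live histories it never takes a decoy, and it never tests a positive battery for zero, since either move would let Env reach $b$ by a live history. From each compatible live history at a location, it has a successful continuation. That continuation makes no illegal decrement, so it is a nonempty legal run ending with a transition into $\ell_0$. Env may move to $\ell_0$ instead of $f$, and the argument repeats. This yields a run that visits $\ell_0$ infinitely often.

Conversely, let Sys follow such a run, and play arbitrarily off it. At each location on the run, its cooperative value is $0<a=\infty$. A deviation by Env to $z$ is losing, and so is a deviation to $t_i$, because battery $i$ is then empty. No compatible non-goal history is winning. Conditions (1) and (2) therefore hold everywhere. ∎
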